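# Tracking Individual Trajectories with Model-Free Differential Equations: Worst-Case Error and Convergence with Increasing Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regressing the $k$th derivative of a random function on its lower derivatives at each time gives a model-free differential equation. We determine how well its distribution-preserving solutions, started from the true initial values, follow individual trajectories. Given any process with $k$ square integrable derivatives, consider all processes with the same joint distribution of lower derivatives at each time and no larger residual variance. Over this class, the worst-case mean absolute error of the equation is at most twice the error that any forecast from the initial values can guarantee. One variational formula determines both errors within a factor of two, without Gaussian or stability assumptions. For smooth processes we characterize when this error vanishes as $k\to\infty$. Log-convex bounds on the root mean square derivatives guarantee convergence exactly when they satisfy the Denjoy–Carleman condition. For processes that are holomorphic and bounded in mean square on a symmetric, simply connected domain, the equations attain the minimax rate in $k$ without knowledge of the domain. For trajectories in a known compact subset of $C^k$, the variational bound holds asymptotically for an equation estimated from $\max(k,2)$ noisy measurements per subject, taken in short windows throughout the time interval.

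KEY WORDS: Empirical Dynamics, Functional Data Analysis, Minimax Forecast, Quasi-analytic Class, Sparse Design.

## 1. INTRODUCTION

The aim of this paper is to determine when a differential equation obtained by regression describes the individual curves in a population. Liu and Müller (2009) observed that a smooth Gaussian process with mean $\mu$ satisfies
$$E\{X'(s)\mid X(s)\}=\mu'(s)+\beta_1(s)\{X(s)-\mu(s)\},$$
and they estimated the transfer function $\beta_1$ from sparse auction bids. Müller and Yao (2010) studied the residual of this equation, and Verzelen, Tao and Müller (2012) introduced a nonlinear version. Linear equations of higher order are fitted in principal differential analysis (Ramsay 1996).

Such an equation states an average at a single time. Solving it to obtain a trajectory is a further step, and variants of this step are used to reconstruct long histories from short records (Abramson and Müller 1994; Dawson and Müller 2018; Zhou and Müller 2023). The step can fail completely. For independent standard normal $\xi_1,\xi_2$, the process
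$$X(s)=\xi_1\cos s+\xi_2\sin s \tag{1}$$
has the first order equation $y'=0$. Its solution stays at $\xi_1$, whereas $X(\pi)=-\xi_1$.

Raising the order repairs this example, but it is not clear that it helps in general. The usual error bound multiplies the residual by the exponential of a Lipschitz constant. Both can grow with the order, and a regression function need not even be continuous.

We replace this bound by a duality formula. Consider a forecaster who keeps revising a prediction for a fixed future time, using only the current derivatives of order below $k$. We show that the least achievable total revision, suitably measured, determines the worst-case error of the equation within a factor of two. The worst case is over processes with the same distributions of these derivatives and no larger residual variance. One of these processes admits no forecast from the initial values with error below the least total revision. The formula leads to an exact convergence criterion for smooth processes and to optimal rates for analytic ones.

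That conditional mean velocities preserve marginal distributions is well known from the continuity equation (Ambrosio, Gigli and Savaré 2008). This fact underlies rectified flow (Liu, Gong and Liu 2023), and the same closure appears in optimal prediction (Chorin, Hald and Kupferman 2000). Recent work gives minimax rates for estimating a velocity field from population snapshots (Yi, Balakrishnan and Mena 2026) and identifies individual dynamics under structural assumptions on covariates (Lagemann et al. 2026).

The closest precedent for our convergence results is the stationary Gaussian case. There the equation of order $k$ corresponds to Gauss quadrature of the spectral measure, so the classical moment problem (Akhiezer 1965) and the theory of Krylov approximation (Hochbruck and Lubich 1997) are relevant. Our results require neither stationarity nor linearity.

Section 2 defines the equations and their errors. Section 3 treats a fixed order, and Section 4 lets the order increase. Sparse measurements are considered in Section 5, followed by a discussion in Section 6. Proofs are in the Appendix.

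## 2. EMPIRICAL DIFFERENTIAL EQUATIONS OF ARBITRARY ORDER

### 2.1 The Equation and Its Solutions

Let $X$ be a real process on $\mathcal T=[0,T]$, and let $k\ge1$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Our standing assumption is the following.

(A1) The paths of $X$ lie in the Sobolev space $H^k(\mathcal T)$, and $\sum_{j=0}^k E\int_{\mathcal T}X^{(j)}(s)^2ds<\infty$.

The *state* of a path $x$ is $S_x(s)=(x(s),\ldots,x^{(k-1)}(s))$. Let $p_s$ be the law of $S_X(s)$, and let $p(ds,dz)=ds\,p_s(dz)$, where $z=(z_0,\ldots,z_{k-1})$. Define, $p$-almost everywhere,
$$f(s,z)=E\{X^{(k)}(s)\mid S_X(s)=z\},\qquad \sigma^2(s,z)=\mathrm{var}\{X^{(k)}(s)\mid S_X(s)=z\}.$$
The *empirical differential equation* of order $k$ is
$$y^{(k)}(s)=f(s,S_y(s)). \tag{2}$$
For Gaussian $X$ and $k=1$, this is the equation of Liu and Müller (2009).

By a *solution* we mean a process $Y$ with paths in $H^k$ that satisfy (2) almost everywhere, and with $S_Y(s)\sim p_s$ for every $s$.

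**Lemma 1.** *Under (A1), a solution exists. Moreover, all processes that satisfy (A1) and have the state laws $(p_s)$ have the same function $f$.*

If $f$ is locally Lipschitz in $z$, uniformly in $s$, the solution is the ordinary one determined by its initial state. Otherwise it may involve additional randomness and need not be unique. Our bounds hold for every solution.

Let $\mathcal C_k$ be the class of processes $Z$ that satisfy (A1) and
$$S_Z(s)\sim p_s\ \text{ for all }s,\qquad \mathrm{var}\{Z^{(k)}(s)\mid S_Z(s)=z\}\le\sigma^2(s,z)\quad p\text{-a.e.}$$
These processes share equation (2), and it fits each of them at least as well as it fits $X$. The class contains $X$ and all solutions.

A solution $Y$ is *started from* $Z\in\mathcal C_k$ if $S_Y(0)=S_Z(0)$ and $Y$ is conditionally independent of $Z$ given this state.

### 2.2 Forecast Errors and Total Revision

Fix $t\in(0,T]$ and a derivative order $0\le\nu<k$. We compare
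$$R_k=\sup_{Z,Y}E|Y^{(\nu)}(t)-Z^{(\nu)}(t)|,\qquad R_k^*=\sup_{Z}\inf_gE|g(S_Z(0))-Z^{(\nu)}(t)|.$$
Here $Z$ ranges over $\mathcal C_k$, $Y$ over solutions started from $Z$, and $g$ over Borel functions. The benchmark $R_k^*$ allows the forecast $g$ to use the entire law of $Z$.

Let $\mathcal U$ consist of the functions $u\in C^1([0,t]\times\mathbb R^k)$ for which $\nabla_zu$ and $\partial_su/(1+|z|)$ are bounded. Put
$$v(s,z)=(z_1,\ldots,z_{k-1},f(s,z)),\qquad \mathcal Lu=\partial_su+v\cdot\nabla_zu,\qquad Du=\partial u/\partial z_{k-1}.$$
A running forecast $u(s,S_X(s))$ is revised at the rate $\mathcal Lu+(X^{(k)}-f)Du$. Taking the root mean square of this rate given the state, and then integrating, gives the *total revision*
$$J(u)=\int_0^t\!\!\int\{(\mathcal Lu)^2+\sigma^2(Du)^2\}^{1/2}\,dp_s\,ds.$$
Its least value among forecasts that are correct at time $t$ is
$$V_k=V_k(\nu,t)=\inf\{J(u):u\in\mathcal U,\ u(t,z)=z_\nu\}. \tag{3}$$

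## 3. WORST-CASE ERROR AT A FIXED ORDER

**Theorem 1.** *Under (A1),*
$$V_k\le R_k^*\le R_k\le2V_k. \tag{4}$$
*Moreover, there are a process $Z\in\mathcal C_k$ and a symmetric random sign $\zeta$, independent of $S_Z(0)$, such that*
$$E\{\zeta Z^{(\nu)}(t)\}=V_k. \tag{5}$$

The least favorable population in (5) consists of two equally large groups. Their initial states have the same distribution, but the group means of the target differ by $2V_k$.

The constant in $R_k\le2R_k^*$ cannot be improved. In example (1) with $t=\pi$, we have $R_1\ge2E|\xi_1|$, while the forecast zero shows that $R_1^*\le E|\xi_1|$.

A factor of two is familiar from interpolatory methods in optimal recovery (Micchelli and Rivlin 1977), and $R_k\le 2R_k^*$ alone also follows from the convexity of $\mathcal C_k$. The results below rest on the two descriptions (3) and (5) of the error. A related qualitative duality, between uniqueness and smooth approximation for transport equations, is due to Bouchut and Crippa (2006).

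The worst case over $\mathcal C_k$ can also be bounded by the predictability of $X$ itself. For $M,h>0$, consider the perturbed state $O(s)$ with coordinates
$$O_j(s)=X^{(j)}(s)+Mh^{k-j}W_j,\qquad 0\le j<k,$$
where $W$ is a standard normal vector independent of $X$. The root mean square error of the best forecast from $O(s)$ is
$$\Delta_h(s)=\big[E\,\mathrm{var}\{X^{(\nu)}(t)\mid O(s)\}\big]^{1/2}.$$

**Theorem 2.** *Assume (A1) and $\|X^{(k)}(s)\|_4\le M$ for almost all $s$. Then, for every $h>0$,*
$$V_k\le Mh^{k-\nu}+\frac{4k}{h}\int_0^t\Delta_h(s)\,ds. \tag{6}$$

Thus accurate forecasts from slightly perturbed states force the equation to be accurate, however irregular $f$ may be. The proof is a Bayesian counterpart of the commutator argument of DiPerna and Lions (1989).

## 4. CONVERGENCE AS THE ORDER INCREASES

### 4.1 Conditions for Convergence

Throughout Section 4, (A1) holds for every $k$. A smooth process $Z$ is a *local copy* of $X$ if $(Z(s),\ldots,Z^{(j)}(s))$ and $(X(s),\ldots,X^{(j)}(s))$ have the same law for every $s$ and $j$. In particular, $X$ is a local copy of itself.

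**Theorem 3.** *Fix $\nu$ and $t$. The sequence $V_k$, $k>\nu$, is nonincreasing, and the following are equivalent.*

*(i) $V_k\to0$.*

*(ii) For every local copy $Z$, and all solutions $Y_k$ of order $k$ started from $Z$, $E|Y_k^{(\nu)}(t)-Z^{(\nu)}(t)|\to0$.*

*(iii) For every local copy $Z$, the variable $Z^{(\nu)}(t)$ is almost surely a measurable function of $(Z^{(j)}(0))_{j\ge0}$.*

Condition (iii) is necessary for any method to forecast all local copies consistently from their initial derivatives. The empirical equations therefore succeed at this task whenever any method does.

We next give two explicit conditions. For the first, let $\gamma_j(s)$ be the residual standard deviation in the linear regression of $X^{(j)}(s)$ on a constant and the lower derivatives. It depends only on the covariance function near the diagonal. The second condition uses the following assumption.

(A2) For all $j\ge0$, $\sup_s\|X^{(j)}(s)\|_2\le M_j$, where $M_j>0$ and $\mu_j=M_j/M_{j-1}$ is nondecreasing.

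**Theorem 4.** *(a) Suppose that all $\gamma_j$ are positive on $\mathcal T$, and let $K_j=\max_s\gamma_j(s)/\gamma_{j-1}(s)$. For $k\ge\nu+2$,*
$$V_k^2\le 2t\,\mathrm{var}\{X^{(\nu)}(t)\}\Big/\sum_{j=\nu+1}^{k-1}K_j^{-1}.$$

*(b) Under (A2), $R_k\le2M_\nu e^{\nu-m}$ for every integer $0\le m<k$ with $\sum_{j=m+1}^k\mu_j^{-1}\ge et$. Hence $V_k\to0$ for all $\nu$ and $t$ under the Denjoy–Carleman condition*
$$\sum_{j\ge1}M_{j-1}/M_j=\infty. \tag{7}$$

*(c) If $(M_j)$ is as in (A2) and (7) fails, there is a stationary Gaussian process satisfying (A2) whose trajectories are determined by their derivatives at $0$, but for which $Y_k(t)$ does not converge to $X(t)$ in mean at some $t\in(0,T]$.*

Part (a) is a time-dependent version of Carleman's criterion for Jacobi matrices (see Akhiezer 1965). Part (b) uses the method of Bang (1953). Part (c), derived from the classical moment problem, shows that it is not enough to check condition (iii) for $X$ alone.

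### 4.2 Analytic Processes

(A3) The paths extend holomorphically to a simply connected domain $\Omega\ne\mathbb C$ that contains $\mathcal T$ and is symmetric about the real axis, and $\sup_{w\in\Omega}\|X(w)\|_2\le B$.

Let $\varphi$ map $\Omega$ conformally onto the unit disk, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real and increasing on $\mathcal T$. Put $r=\varphi(t)\in(0,1)$.

**Theorem 5.** *(a) There are constants $c,C>0$, depending only on $\Omega,t,\nu$, such that under (A3)*
$$R_k\le2V_k\le CBk^\nu r^k\qquad\text{for all }k>\nu.$$
*For each sufficiently large $k$, some Gaussian process satisfying (A3) admits no forecast of $X^{(\nu)}(t)$ from $S_X(0)$ with mean absolute error below $cBk^\nu r^k$.*

*(b) Suppose that $X(s)=F(s,\theta)$, where $\theta$ has any distribution on a compact box $\Theta\subset\mathbb R^d$ and $F$ is real analytic near $\mathcal T\times\Theta$. For all sufficiently large $k$, every solution started from $X$ equals $X$ almost surely.*

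Equation (2) makes no reference to $\Omega$, so it attains the minimax rate for all these domains at once. For the strip $|\mathrm{Im}\,w|<a$, one has $r=\tanh\{\pi t/(4a)\}$. Convergence is then geometric at every $t$, although the Taylor series at $0$ may diverge for $t>a$.

Part (b) requires no injectivity or rank condition on $F$. Its first step is a finiteness argument familiar from analytic system identification (Sontag 2002).

## 5. APPLICATION TO SPARSELY OBSERVED TRAJECTORIES

Suppose that independent subjects $i=1,\ldots,n$ provide measurements
$$U_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\ldots,N,\quad N=\max(k,2).$$
Trajectories, time vectors and errors are mutually independent, and the $X_i$ are copies of $X$.

(B1) The law $P$ of $X$ is supported on a known compact set $\mathcal K\subset C^k(\mathcal T)$.

(B2) The errors are i.i.d. with mean zero and a known upper bound on their variance.

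(B3) The time vectors have a common law whose support contains, for some $\delta>0$, all vectors in $\mathcal T^N$ with $\max_{j,l}|t_j-t_l|\le\delta$.

The error law is unknown, and no subject needs to be followed for longer than $\delta$.

Choose a trajectory law $\hat P_n$ on $\mathcal K$, an error law satisfying (B2), and a design law on $\mathcal T^N$ by minimum distance. That is, minimize to within $1/n$ the Prokhorov distance between the implied and the empirical law of one subject's data.

Let $\Pi(s)=\sum_{j<k}\xi_js^j/j!$, with an independent standard normal vector $\xi$. For $\tau>0$, let $\kappa_s$ be the Gaussian density of $\tau S_\Pi(s)$, and define
$$\hat f_{n,\tau}(s,z)=\frac{\int x^{(k)}(s)\,\kappa_s(z-S_x(s))\,\hat P_n(dx)}{\int\kappa_s(z-S_x(s))\,\hat P_n(dx)}. \tag{8}$$
For a new subject $X$, let $\hat Y_{n,\tau}$ solve (2) with right-hand side (8) and initial state $S_X(0)+\tau\xi$.

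**Theorem 6.** *Under (B1)–(B3), this initial value problem has a unique classical solution. For each $\tau>0$, the error*
$$E\big\{|\hat Y^{(\nu)}_{n,\tau}(t)-X^{(\nu)}(t)|\ \big|\ \text{data}\big\}$$
*converges almost surely to a constant $R(\tau)$ as $n\to\infty$, and $\limsup_{\tau\to0}R(\tau)\le2V_k$.*

The population equation can also recover the derivative of a subject whose initial state is unobserved. Suppose that this subject has measurements $\mathbf U=(X(t_j)+\varepsilon_j)_{j\le m}$ at arbitrary times. Let $g_X(\mathbf U)=E\{X^{(\nu)}(t)\mid\mathbf U\}$. Let $g_Y$ be the same regression function computed under the law of a solution $Y$, set to zero where undefined.

**Corollary 1.** *Assume (A1), $|X^{(\nu)}(t)|\le B$, and i.i.d. errors, independent of $X$, whose density has total variation $L<\infty$. With $V_k(0,0)=0$,*
$$E|g_Y(\mathbf U)-g_X(\mathbf U)|\le2V_k(\nu,t)+4BL\sum_{j=1}^mV_k(0,t_j).$$

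## 6. CONCLUSIONS AND DISCUSSION

An empirical differential equation uses only distributions at single times. Within the class $\mathcal C_k$ that these distributions and the residual variance leave open, solving the equation is minimax up to a factor of two. For smooth processes, increasing the order recovers the trajectories of every local copy exactly when each copy is determined by its initial derivatives.

The lower bound in Theorem 1 concerns the class, and a particular member may be easier to forecast. Theorem 6 is a consistency result for fixed $k$. It supplies neither a rate in $n$ nor an efficient algorithm, and we have not addressed the choice of $k$ from data.

## APPENDIX

### A.1 Results from the Literature

(F1) *Superposition principle* (Ambrosio et al. 2008, Lemma 8.1.2 and Theorem 8.2.1). Let $(q_s)$ be a Borel family of probability measures on $\mathbb R^k$ over a bounded time interval. Suppose that $\partial_sq+\mathrm{div}(bq)=0$ in distributions, where $b$ is Borel and $\iint|b|^2dq_s\,ds<\infty$. Then some process with absolutely continuous paths on the closed interval satisfies $z'=b(s,z)$ almost everywhere and has law $q_s$ at almost every $s$. If $(q_s)$ is weakly continuous, it has law $q_s$ at every $s$.

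(F2) (Hörmander 1990, Theorem 1.3.5.) If $a_0\ge a_1\ge\cdots>0$ is summable, there is a nonzero real $\psi\in C_c^\infty(\mathbb R)$ with $|\psi^{(j)}|\le2^j/(a_0\cdots a_j)$ for all $j$.

(F3) *Theorems of Nevanlinna and M. Riesz* (Akhiezer 1965, Chapters 2 and 3). For an indeterminate Hamburger moment problem, there are entire functions $A_1,\ldots,A_4$ of minimal exponential type with $A_1A_4-A_2A_3=1$, such that $-A_1/A_2$ and $-A_3/A_4$ are the Stieltjes transforms of two solutions $\rho_1,\rho_2$. Polynomials are dense in each $L^2(\rho_i)$. If the odd moments vanish, then $A_1,A_4$ are odd and $A_2,A_3$ are even, so both measures are symmetric.

(F4) The ring of germs of real analytic functions along a compact box is Noetherian (Frisch 1967). If $g_1,g_2$ are such functions and $g_1$ vanishes at every zero of $g_2$ in the box, then $|g_1|\le C|g_2|^\alpha$ there for some $C,\alpha>0$. This is the Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4).

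### A.2 Proofs

**Proof of Lemma 1.** The chain rule and conditioning give $\partial_sp+\mathrm{div}(vp)=0$. The family $(p_s)$ is weakly continuous, and $v\in L^2(p)$. The first coordinate of the process supplied by (F1) is a solution.

If another process with these state laws has regression function $\tilde f$, subtraction gives $D\{(f-\tilde f)p\}=0$ in distributions. A finite signed measure that is invariant under translations in $z_{k-1}$ is zero. ∎

**Proof of Theorem 1.** Let $Z\in\mathcal C_k$, and let $u$ be admissible in (3). By the chain rule, Lemma 1 and the conditional Cauchy–Schwarz inequality,
$$E|Z^{(\nu)}(t)-u(0,S_Z(0))|\le\int_0^tE\Big|\frac d{ds}u(s,S_Z(s))\Big|\,ds\le J(u). \tag{9}$$
Applying (9) to $Z$ and to a solution started from $Z$ gives $R_k\le2V_k$. Taking $g=E\{Y^{(\nu)}(t)\mid S_Y(0)\}$ gives $R_k^*\le R_k$, by conditional independence and Jensen's inequality. If (5) holds, then for every integrable forecast $g$,
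$$E|Z^{(\nu)}(t)-g(S_Z(0))|\ge E[\zeta\{Z^{(\nu)}(t)-g(S_Z(0))\}]=V_k.$$
It remains to prove (5).

Restrict $p$ to $[0,t]\times\mathbb R^k$. Put $\Lambda u=(\mathcal Lu,\sigma Du)$ and $\mathcal U_0=\{u\in\mathcal U:u(t,\cdot)=0\}$. Then $V_k$ is the distance from $\Lambda z_\nu$ to the subspace $\Lambda\mathcal U_0$ in $L^1(p;\mathbb R^2)$. By the Hahn–Banach theorem, there are Borel functions $g_1,g_2$ with $g_1^2+g_2^2\le1$ such that
$$\ell(u)=\int(g_1\mathcal Lu+g_2\sigma Du)\,dp$$
vanishes on $\mathcal U_0$ and satisfies $\ell(z_\nu)=V_k$.

Functions $u$ of $s$ alone show that $\int g_1\,dp_s=0$ for almost all $s$. Hence $q_s^\pm=(1\pm g_1)p_s$ are probability measures for almost all $s$. Let $v^\pm$ be $v$ with its last coordinate replaced by
$$f^\pm=f\pm\frac{\sigma g_2}{1\pm g_1},$$
where $0/0=0$. Since $g_2^2/(1\pm g_1)\le2$, we have $v^\pm\in L^2(ds\,q_s^\pm)$. For $u\in\mathcal U$,
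$$\iint(\partial_su+v^\pm\cdot\nabla_zu)\,dq_s^\pm\,ds=\int\mathcal Lu\,dp\pm\ell(u). \tag{10}$$
For $u\in\mathcal U_0$, the right side equals $-\int u(0,\cdot)\,dp_0$. Thus (F1) supplies processes $Z^\pm$ whose states follow $v^\pm$ and have laws $q_s^\pm$ for almost all $s$. The same identity shows that both have initial state law $p_0$.

Choose an independent symmetric sign $\zeta$ and set $Z=Z^\zeta$. Then $\zeta$ is independent of $S_Z(0)$. Also $S_Z(s)\sim p_s$ for almost all $s$, and hence for all $s\le t$ by continuity.

Given $S_Z(s)=z$, the two signs have probabilities $(1\pm g_1)/2$. Therefore
$$E[\{Z^{(k)}(s)-f(s,z)\}^2\mid S_Z(s)=z]=\frac{\sigma^2g_2^2}{1-g_1^2}\le\sigma^2,$$
again with $0/0=0$. Continue $Z$ beyond $t$ using the conditional law of $X$ given its state at $t$. Then $Z\in\mathcal C_k$.

Finally, take $u=z_\nu$ in (10). Half the difference of the two identities is (5). ∎

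**Proof of Theorem 2.** Take $(Z,\zeta)$ from (5), with $W$ independent of both. Let $P$ be the law of $X$, and put $\eta_j=Mh^{k-j}$. For a path $x$, define
$$w_j(s,x)=W_j+\{Z^{(j)}(s)-x^{(j)}(s)\}/\eta_j,\qquad 0\le j<k.$$
Let $\pi_s(dx)$ be the probability measure proportional to $\exp\{-|w(s,x)|^2/2\}P(dx)$, and put $G(s)=\int x^{(\nu)}(t)\,\pi_s(dx)$. Thus $\pi_s$ is the posterior law of $X$ given $O(s)$, evaluated at $(Z^{(j)}(s)+\eta_jW_j)_{j<k}$. This vector has the same law as $O(s)$.

The Gaussian density is positive and has a bounded gradient. By (A1) and Fubini's theorem, $G$ is absolutely continuous, with
$$G'(s)=-\sum_{j<k}\int\{x^{(\nu)}(t)-G(s)\}\,w_j(s,x)\,\frac{Z^{(j+1)}(s)-x^{(j+1)}(s)}{\eta_j}\,\pi_s(dx). \tag{11}$$
Since $G(0)$ is independent of $\zeta$,
$$V_k\le E|Z^{(\nu)}(t)-G(t)|+\int_0^tE|G'(s)|\,ds.$$
The first term is at most $\Delta_h(t)\le\eta_\nu$.

Fix $s$ and draw $\tilde X$ from $\pi_s$. Then $(\tilde X,w(s,\tilde X))$ has the law of $(X,W)$. In each summand of (11), the first factor therefore has $L^2$ norm $\Delta_h(s)$, and the second has $L^4$ norm $3^{1/4}$. For $j<k-1$, the third factor equals $(w_{j+1}-W_{j+1})/h$ and has $L^4$ norm at most $2\cdot3^{1/4}/h$.

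For $j=k-1$, bound the third factor by $\{|Z^{(k)}(s)|+|\tilde X^{(k)}(s)|\}/(Mh)$ and condition on $(S_Z(s),W,\tilde X)$. This replaces $|Z^{(k)}(s)|$ by at most $(f^2+\sigma^2)^{1/2}(s,S_Z(s))$, whose $L^4$ norm is at most $M$. The resulting factor has $L^4$ norm at most $2/h$.

Hölder's inequality now gives $E|G'(s)|\le2\sqrt3\,k\Delta_h(s)/h$, which proves (6). ∎

**Proof of Theorem 3.** We have $\mathcal C_{k+1}\subset\mathcal C_k$. Take $(Z,\zeta)$ from (5) at order $k+1$ and apply (9) at order $k$. Since $\zeta$ is independent of the initial state, $V_{k+1}\le J(u)$, and so $V_{k+1}\le V_k$.

Local copies belong to every $\mathcal C_k$, so (i) implies (ii) by Theorem 1. Under (ii), Jensen's inequality shows that the conditional means of $Y_k^{(\nu)}(t)$ given the initial states converge to $Z^{(\nu)}(t)$ in $L^1$. This gives (iii).

Now assume (iii), and take $(Z_k,\zeta_k)$ from (5) for each $k$. For fixed $j$ and $k>j+1$, the mean square $H^{j+1}$ norm of $Z_k$ equals that of $X$. By the compact embedding $H^1\subset C(\mathcal T)$, the random elements
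$$(\zeta_k,Z_k,Z_k',\ldots,Z_k^{(k-1)},0,0,\ldots)$$
are tight in $\{-1,1\}\times C(\mathcal T)^{\mathbb N}$.

The integral relations between successive derivatives, the laws at each time, and independence from the initial derivatives all pass to a weak limit. Such a limit therefore consists of a symmetric sign $\zeta$ and the derivatives of a local copy $Z$, with $\zeta$ independent of $(Z^{(j)}(0))_{j\ge0}$. The law of $Z_k^{(\nu)}(t)$ does not depend on $k$, so uniform integrability gives $\lim V_k=E\{\zeta Z^{(\nu)}(t)\}$. By (iii), this is zero. ∎

**Proof of Theorem 4.** (a) Take $(Z,\zeta)$ from (5). Orthonormalize the centered variables $Z(s),\ldots,Z^{(k-1)}(s)$ in $L^2$, obtaining $e_0(s),\ldots,e_{k-1}(s)$. The coefficients are the same smooth functions of $s$ as for $X$.

Put $\lambda_j=\gamma_j/\gamma_{j-1}$. For $j\le k-2$, the derivative $e_j'$ lies in the span of $e_0,\ldots,e_{j+1}$ and has coefficient $\lambda_{j+1}$ on $e_{j+1}$. Differentiating the orthonormality relations gives
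$$e_j'=\lambda_{j+1}e_{j+1}-\lambda_je_{j-1},$$
where the last term is absent for $j=0$.

The functions $c_j(s)=E\{\zeta e_j(s)\}$ satisfy $c_j(0)=0$ and $\sum_{j<k}c_j^2\le1$. For $1\le m<k$, telescoping gives $(\sum_{j<m}c_j^2)'=2\lambda_mc_{m-1}c_m$. Hence, for $\nu<m<k$,
$$K_m^{-1}\sum_{j\le\nu}c_j(t)^2\le\int_0^t(c_{m-1}^2+c_m^2)\,ds.$$
The right sides sum to at most $2t$. The claim follows because (5) gives $V_k^2\le\mathrm{var}\{X^{(\nu)}(t)\}\sum_{j\le\nu}c_j(t)^2$.

(b) Let $Y$ be started from $Z\in\mathcal C_k$, and put
$$d_j(s)=\|Y^{(j)}(s)-Z^{(j)}(s)\|_2/(2e^jM_j).$$
Then $d_j\le e^{-j}$ for $j\le k$, almost everywhere when $j=k$. Also $d_j(0)=0$ for $j<k$.

Suppose that $1\le l\le k$ and $d_j(s_0)\le e^{-l}$ for all $j<k$. Let $d=\max(e^{-l},d_0,\ldots,d_{l-1})$. For $j<l$,
$$d_j(s)\le d_j(s_0)+e\mu_{j+1}\int_{s_0}^sd_{j+1}\le e^{-l}+e\mu_l\int_{s_0}^sd.$$
Gronwall's inequality gives $d_j(s)\le e^{-(l-1)}$ for all $j<k$ when $0\le s-s_0\le1/(e\mu_l)$. Applying this for $l=k,\ldots,m+1$ yields $d_\nu(t)\le e^{-m}$, as claimed. Under (7), $m$ can tend to infinity with $k$.

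(c) Apply (F2) with $a_j=2/\mu_j$ for $j\ge1$ and $a_0=a_1$. After multiplying $\psi$ by a constant, $\int(\psi^{(j)})^2\le M_j^2$ for all $j$. The symmetric measure $\rho(d\omega)=|\hat\psi(\omega)|^2d\omega/(2\pi)$ then has $2j$th moment at most $M_j^2$.

The Fourier transform of $\rho$ has compact support. Hence $(1+\cos L\omega)\rho(d\omega)$ has the same moments for large $L$, and the moment problem is indeterminate.

Let $X_1,X_2$ be centered stationary Gaussian processes with the spectral measures $\rho_1,\rho_2$ of (F3). They have smooth versions, satisfy (A2), and are local copies of each other. By the density of polynomials, $X_i(t)$ lies in the closed span of the variables $X_i^{(j)}(0)$.

The two processes have the same linear equations (2), so the law of $Y_k$ does not depend on $i$. If $Y_k(t)\to X_i(t)$ in mean for both $i$ and all $t\in\mathcal T$, their covariance functions $C_1,C_2$ agree on $\mathcal T$. For $y>0$,
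$$\int\frac{\rho_i(d\omega)}{\omega-\mathrm iy}=\mathrm i\int_0^\infty e^{-ys}C_i(s)\,ds,$$
so the two Stieltjes transforms differ by $O(e^{-Ty})$ as $y\to\infty$. By (F3), their difference has modulus $1/|(A_2A_4)(\mathrm iy)|$. This contradicts minimal exponential type. One of $X_1,X_2$ is therefore the required process. ∎

**Proof of Theorem 5.** (a) For $0\le a\le r$, let $b_a(w)=(w-a)/(1-aw)$. Given a holomorphic path $x$, put $g=x\circ\varphi^{-1}$ and use the classical rational interpolant (see Walsh 1969)
$$I_ax(y)=g(y)-\frac1{2\pi\mathrm i}\oint_{|w|=\varrho}\frac{b_a(y)^k}{b_a(w)^k}\,\frac{g(w)}{w-y}\,dw,\qquad \max(a,|y|)<\varrho<1.$$
By Cauchy's formula, $I_ax=0$ if $g$ vanishes to order $k$ at $a$. For real $y$, therefore, $I_ax(y)$ is a linear combination of $g(a),\ldots,g^{(k-1)}(a)$ with real coefficients that are smooth in $(a,y)$. Also, $I_ax-g$ vanishes to order $k$ at $a$. It follows that
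$$u(s,S_x(s))=\frac{d^\nu}{dy^\nu}I_{\varphi(s)}x(\varphi(y))\Big|_{y=t}$$
defines a function $u\in\mathcal U$ that is linear in $z$ and satisfies $u(t,z)=z_\nu$.

Put $a=\varphi(s)$ and $\beta=b_a(r)\in[0,r]$. Differentiate the kernel $b_a(y)^kb_a(w)^{-k}/(w-y)$ once in $a$ and at most $\nu$ times in $y$. At $y=r$ and for $(1+r)/2\le|w|<1$, the result is bounded by
$$Ck^{\nu+1}\beta^{k-1-\nu}|b_a(w)|^{-k}.$$
Minkowski's inequality, followed by $\varrho\uparrow1$, gives
$$\Big\|\frac{d}{da}u(s,S_X(s))\Big\|_2\le CBk^{\nu+1}\beta^{k-1-\nu}.$$
By Jensen's inequality, $J(u)$ is at most the integral of this norm over $a\in[0,r]$. Since $|d\beta/da|\ge1-r^2$,
$$V_k\le C'Bk^{\nu+1}\frac{r^{k-\nu}}{k-\nu}\le C''Bk^\nu r^k.$$

For the lower bound, take $X=B\xi\varphi^k$ with $\xi$ standard normal. Its initial state is zero, so every forecast has error at least $BE|\xi|\,|(\varphi^k)^{(\nu)}(t)|$. As $k\to\infty$, $(\varphi^k)^{(\nu)}(t)\sim k^\nu r^{k-\nu}\varphi'(t)^\nu$.

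(b) Let $H_j(s,\theta,\theta')=\partial_s^j\{F(s,\theta)-F(s,\theta')\}$. By (F4), some finite collection $H_0,\ldots,H_{m-1}$ generates the ideal of all the $H_j$. At a common zero of this collection, $F(\cdot,\theta)=F(\cdot,\theta')$ by analyticity. The Łojasiewicz inequality on $\mathcal T^2\times\Theta^2$ then gives
$$|F(t,\theta)-F(t,\theta')|\le C\max_{j<m}|H_j(s,\theta,\theta')|^\alpha$$
for some $\alpha>0$.

Choose $k\ge m$ with $\alpha(k-m+1)>1$, and apply Theorem 2 with $\nu=0$. Estimate $\theta$ by a best fit to the first $m$ coordinates of $O(s)$ in the maximum norm. For $h\le1$, the last display shows that $\Delta_h(s)\le C_kh^{\alpha(k-m+1)}$, uniformly in $s$.

Letting $h\to0$ in (6) gives $V_k(0,t)=0$ for every $t$. Theorem 1 and path continuity finish the proof. ∎

**Proof of Theorem 6.** The triples of candidate laws form a weakly compact set, and the implied data law depends continuously on the triple. Almost surely, the empirical data law converges weakly. Every limit point of the fitted triples therefore reproduces the true data law.

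We first show that such a limit point has the correct state laws. By continuity in the times, the conditional characteristic functions of the measurements agree throughout the support of the design. Set all times equal to $s$ and use only the first two measurements. The characteristic function becomes
$$\chi(\omega_1+\omega_2)\,q(\omega_1)\,q(\omega_2),$$
where $\chi$ and $q$ belong to $X(s)$ and the error. Since $q'(0)=0$, its logarithmic derivative in $\omega_1$ at zero determines $\chi'/\chi$ near zero, as in Kotlarski (1967). Hence $\chi$ and $q$ are determined near zero.

For times within $\delta$ of each other, the characteristic function of $(X(t_1),\ldots,X(t_k))$ is now determined near zero. This determines its law, because the vector is bounded. Limits of divided differences determine $p_s$, and Lemma 1 determines $f$.

It follows that (8) converges pointwise to the function $f_\tau$ obtained by replacing $\hat P_n$ with $P$. This is the regression function of $X_\tau=X+\tau\Pi$.

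For fixed $\tau$, the functions (8) are continuous and uniformly bounded. Their gradients in $z$ are covariances between $x^{(k)}(s)$ and linear functions of $S_x(s)$ under laws on $\mathcal K$, so they too are uniformly bounded. The initial value problems therefore have unique classical solutions.

By Gronwall's inequality and bounded convergence, the states of $\hat Y_{n,\tau}$ converge in conditional mean to those of the classical solution $Y_\tau$ for $f_\tau$. Thus $R(\tau)=E|Y_\tau^{(\nu)}(t)-X^{(\nu)}(t)|$. By Lemma 1 and uniqueness, $Y_\tau$ has the state laws of $X_\tau$.

Let $u$ be admissible in (3). Its rate of change along $Y_\tau$ has the law of the conditional mean, given the state, of its rate of change along $X_\tau$. Hence
$$E|Y_\tau^{(\nu)}(t)-X_\tau^{(\nu)}(t)|\le2\int_0^tE\Big|\frac d{ds}u(s,S_{X_\tau}(s))\Big|\,ds.$$
Let $\tau\to0$. Dominated convergence and (9) give $\limsup R(\tau)\le2J(u)$. Now take the infimum over $u$. ∎

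**Proof of Corollary 1.** Let $Y$ be started from $X$. Write $d_X,d_Y$ for the densities of the measurement vector under the two laws. Shifting the error density by $a$ changes it by at most $L|a|$ in $L^1$. With $A=2L\sum_jV_k(0,t_j)$, Theorem 1 therefore gives
$$\int|d_X-d_Y|\le A,\qquad\int|g_Xd_X-g_Yd_Y|\le2V_k(\nu,t)+BA.$$
Since $|g_Y|\le B$, we have $|g_X-g_Y|\,d_X\le|g_Xd_X-g_Yd_Y|+B|d_X-d_Y|$. Integration proves the claim. ∎

## REFERENCES

Abramson, I. and Müller, H.-G. (1994), "Estimating Direction Fields in Autonomous Equation Models, with an Application to System Identification from Cross-sectional Data," *Biometrika*, 81, 663–672.

Akhiezer, N. I. (1965), *The Classical Moment Problem and Some Related Questions in Analysis*, Edinburgh: Oliver & Boyd.

Ambrosio, L., Gigli, N., and Savaré, G. (2008), *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Basel: Birkhäuser, 2nd ed.

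Bang, T. (1953), "The Theory of Metric Spaces Applied to Infinitely Differentiable Functions," *Mathematica Scandinavica*, 1, 137–152.

Bierstone, E. and Milman, P. D. (1988), "Semianalytic and Subanalytic Sets," *Publications Mathématiques de l'IHÉS*, 67, 5–42.

Bouchut, F. and Crippa, G. (2006), "Uniqueness, Renormalization, and Smooth Approximations for Linear Transport Equations," *SIAM Journal on Mathematical Analysis*, 38, 1316–1328.

Chorin, A. J., Hald, O. H., and Kupferman, R. (2000), "Optimal Prediction and the Mori–Zwanzig Representation of Irreversible Processes," *Proceedings of the National Academy of Sciences*, 97, 2968–2973.

Dawson, M. and Müller, H.-G. (2018), "Dynamic Modeling of Conditional Quantile Trajectories, with Application to Longitudinal Snippet Data," *Journal of the American Statistical Association*, 113, 1612–1624.

DiPerna, R. J. and Lions, P.-L. (1989), "Ordinary Differential Equations, Transport Theory and Sobolev Spaces," *Inventiones Mathematicae*, 98, 511–547.

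Frisch, J. (1967), "Points de platitude d'un morphisme d'espaces analytiques complexes," *Inventiones Mathematicae*, 4, 118–138.

Hochbruck, M. and Lubich, C. (1997), "On Krylov Subspace Approximations to the Matrix Exponential Operator," *SIAM Journal on Numerical Analysis*, 34, 1911–1925.

Hörmander, L. (1990), *The Analysis of Linear Partial Differential Operators I*, Berlin: Springer, 2nd ed.

Kotlarski, I. (1967), "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Lagemann, C., Lagemann, K., Brunton, S. L., and Mukherjee, S. (2026), "Learning Individual Dynamics from Sparse Cross-Sectional Snapshots," arXiv:2605.23470.

Liu, B. and Müller, H.-G. (2009), "Estimating Derivatives for Samples of Sparsely Observed Functions, with Application to Online Auction Dynamics," *Journal of the American Statistical Association*, 104, 704–717.

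Liu, X., Gong, C., and Liu, Q. (2023), "Flow Straight and Fast: Learning to Generate and Transfer Data with Rectified Flow," in *International Conference on Learning Representations*.

Micchelli, C. A. and Rivlin, T. J. (1977), "A Survey of Optimal Recovery," in *Optimal Estimation in Approximation Theory*, New York: Plenum, 1–54.

Müller, H.-G. and Yao, F. (2010), "Empirical Dynamics for Longitudinal Data," *The Annals of Statistics*, 38, 3458–3486.

Ramsay, J. O. (1996), "Principal Differential Analysis: Data Reduction by Differential Operators," *Journal of the Royal Statistical Society B*, 58, 495–508.

Sontag, E. D. (2002), "For Differential Equations with r Parameters, 2r+1 Experiments Are Enough for Identification," *Journal of Nonlinear Science*, 12, 553–583.

Verzelen, N., Tao, W., and Müller, H.-G. (2012), "Inferring Stochastic Dynamics from Functional Data," *Biometrika*, 99, 533–550.

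Walsh, J. L. (1969), *Interpolation and Approximation by Rational Functions in the Complex Domain*, Providence: American Mathematical Society, 5th ed.

Yi, S., Balakrishnan, S., and Mena, G. (2026), "Minimax Estimation of Velocity Fields from Snapshots and Trajectories," arXiv:2612.36014.

Zhou, Y. and Müller, H.-G. (2023), "Dynamic Modeling of Sparse Longitudinal Data and Functional Snippets with Stochastic Differential Equations," arXiv:2306.10221.
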